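# Invariant Clusters over the Integers: Deciding Robust Validity for Derivative-Closed Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show how to synthesize invariant clusters for programs with unbounded integer variables. Even for a loop written in linear (Presburger) arithmetic, it is undecidable whether a given polynomial inequality is an invariant. We prove that it is decidable whether a candidate with rational coefficients is *robustly* valid, that is, an interior point of the set of valid template parameters. The template may be any disjunction of conjunctions of polynomial inequalities, provided that the polynomials have independent coefficients and each ranges over a finite-dimensional space closed under partial derivatives. We also give a hierarchy of real relaxations whose clusters exhaust this interior. If each polynomial includes all monomials up to some degree, the clusters capture almost all valid parameters. Nonlinear programs are covered when their nonlinear constraints are perturbed along with the template. Decidability fails if we drop closure under derivatives, independence of coefficients, or this last proviso.

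## 1 Introduction

A proof of safety by inductive assertions [1, 2] requires an invariant, and finding one is usually the main difficulty. Template methods fix the shape of the invariant and solve for its coefficients [3, 4]. For real-valued programs, they have completeness guarantees based on quantifier elimination [4] or on sums of squares [5].

Wang, Xue, Zhan, Zhi and Yang [6] proposed to compute a whole set of valid coefficients, an *invariant cluster*, which can be reused as programs and specifications evolve. Building on Lasserre's work [7], they underapproximate the valid set by semidefinite programming (SDP). Under a non-degeneracy assumption, their clusters converge in measure, and an invariant is found whenever the valid set has an interior point. Their variables are real and confined to a compact set. Benchmarks that depend on integer arithmetic had to be modified in their experiments.

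Integer variables meet a basic obstacle. Since Hilbert's tenth problem is unsolvable [8], one cannot even check a single candidate invariant. Solvers therefore combine real arithmetic with branch and bound [9, 10], which need not terminate. Other methods are complete relative to a weak theory of arithmetic [11]. Tolerance to perturbations restores decidability for bounded real problems [12], but that argument relies on compactness.

We show that the obstacle disappears in the interior of the valid set. Our main assumption is that the template is closed under partial derivatives. A monomial template acquires this property once the divisors of its monomials are added.

The key observation is that a real counterexample to induction, unless it is close to the boundary of a linear constraint, has nearby a ball of *fixed radius* filled with counterexamples for nearby parameters. This holds however far it lies from the origin. For a robustly valid parameter, these balls must avoid the integer lattice. That confines all real counterexamples to finitely many rational strips, and case splitting then lowers the dimension.

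Splitting along flat directions goes back to Lenstra [13], and Khachiyan and Porkolab [14] extended it to convex semialgebraic sets. Our sets are not convex. The closest mathematical precedent is Peterzil and Starchenko's description of definable sets modulo a lattice [15]. Lemma 4 is a simple statement of that kind, and Section 5 borrows their use of tame pairs. Normalizing a polynomial by the size of its derivatives is Hörmander's device [16]. Our main new ingredient is Lemma 3, which handles the two correlated occurrences of the template in an induction step. We always fix the template. Without a fixed template, even the existence of a convex polyhedral invariant is undecidable for linear programs [17].

For derivative-closed templates with independent coefficients, and with any nonlinear program constraints counted among the parameters, our contributions are the following:

1. We give a computable hierarchy of semialgebraic clusters whose union is exactly the interior of the valid set (Theorem 2). No bound on the states and no non-degeneracy condition is needed.
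2. We prove that membership of a rational parameter in this interior is decidable (Theorem 4).
3. For dense polynomials, we prove that the interior contains almost all valid parameters (Theorem 5).
4. We show that these assumptions cannot simply be removed (Section 7).

Section 2 gives an example, and Section 3 fixes the definitions. Section 4 constructs the clusters. Sections 5 and 6 treat decidability and dense templates, Section 7 gives the limits of the approach, and Section 8 concludes.

## 2 Overview

### 2.1 An Example

The variables in Code 1 are integers.

```c
// Precondition: x == 0 && y == 0
while (*) {
    if (*)           { y = y + 10*x;  x = x + 1; }
    else if (x >= 1) { x = x - 1;  y = y - 20*x; }
}
// Postcondition: x != 0 || y <= 0
```
*Code 1. A linear loop that needs a nonlinear invariant.*

For $x\ge0$, every invariant contains $(x,5x(x-1))$ and excludes all $(x,y)$ with $y>10x(x-1)$. Presburger-definable functions grow at most linearly, so no Presburger invariant exists.

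### 2.2 Verification by Invariants

Take the template
$$x\ge0\ \wedge\ c_0+c_1x+c_2x^2+c_3y\le0 .$$
The specification forces $c_3>0$. The two steps between $x=0$ and $x=1$ leave $y$ unchanged. Over the reals they force $c_1+c_2=0$, so the real valid set has measure zero.

Over the integers, $I=y-7x^2+7x-\frac12$ is an interior point of the valid set. A step from $x$ to $x+1$ changes $I$ by $-4x$, and the reverse step changes it by $-6x$. For $x\ge1$, both changes stay negative under small perturbations of the coefficients. For $x\in\{0,1\}$, every nearby inequality says $y\le0$.

### 2.3 Underapproximation by Case Splitting

This argument treats a few small values separately and uses real arithmetic for the rest. We will prove that such an argument exists at every interior point.

It matters that the same perturbation is applied before and after a step. Independent perturbations could differ by $\varepsilon x^2$, which overwhelms the decrease $4x$. Robust validity therefore does not provide a uniform slack in the induction step.

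## 3 Preliminaries

### 3.1 Basic Notions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mu$ for Lebesgue measure. We use the following standard facts [18].

- Sets that are first-order definable over the real field are semialgebraic, and quantifiers can be eliminated effectively.
- A semialgebraic family of nonempty sets has a semialgebraic choice function.
- A semialgebraic function of one variable is eventually smooth, with monotone derivative.
- If $S$ is semialgebraic, then $\mu(\overline S\setminus S)=0$.

**Definition 1 (Admissible Space).** A space $V$ of real polynomials is *admissible* if it is nonzero, has a finite basis with rational coefficients, and is closed under all partial derivatives. It is *dense* if it consists of all polynomials of degree at most $D$ in its variables, for some $D\ge1$.

Every admissible space contains the constants. Examples are the span of $1,x,x^2,y$, and the span of any nonzero rational polynomial together with its derivatives of all orders. We identify a polynomial in $V$ with its coordinate vector in the given basis.

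**Definition 2 (Program).** A *program* over $x\in\mathbb Z^n$ consists of a precondition $\mathit{Pre}(x)$, a transition relation $\mathit{Tr}(x,x')$ and an error condition $\mathit{Err}(x)$. Each is a finite disjunction of formulas
$$\exists w\in\mathbb Z^l.\ \Gamma\wedge g_1\le0\wedge\dots\wedge g_p\le0,$$
where $\Gamma$ is a Presburger formula and the $g_i$ are polynomials. The program is *linear* if no $g_i$ occurs.

The error condition describes the states in which the loop can exit with its postcondition violated. Linear programs include all loops with affine updates, linear or modular guards, and nondeterministic choice, with Presburger specifications.

### 3.2 Invariants and Invariant Clusters

**Definition 3 (Template).** A *template* is a formula
$$\mathit{Inv}(x)=\bigvee_i\Big(\Gamma_i(x)\wedge\bigwedge_{j\in J_i}a_j(x)\le0\Big).$$
The $\Gamma_i$ are fixed Presburger formulas, the finite index sets $J_i$ are pairwise disjoint, and each $a_j$ ranges independently over an admissible space $V_j$.

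The $\Gamma_i$ can express control locations and known linear invariants. They are never perturbed.

For a linear program, the *parameter* $\mathbf a$ is the list of template polynomials $a_j$. For a nonlinear program, we also append every occurrence of a $g_i$ to this list, and let it range over an admissible space of its own. Thus the linear part of a program is exact, while its nonlinear constraints may evolve.

**Definition 4 (Valid Set).** A parameter $\mathbf a$ is *valid* if none of
$$\mathit{Pre}(x)\wedge\neg\mathit{Inv}(x),\qquad \mathit{Inv}(x)\wedge\mathit{Tr}(x,x')\wedge\neg\mathit{Inv}(x'),\qquad \mathit{Inv}(x)\wedge\mathit{Err}(x)\tag{1}$$
has an integer solution. The set of valid parameters is $R$, and a *cluster* is a subset of $R$. A parameter is *robustly valid* if it lies in the interior $R^\circ$.

## 4 Underapproximation of the Valid Set

### 4.1 Representing Counterexamples by Systems

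A *system* $\Phi$ in variables $t\in\mathbb R^r$ is a finite conjunction of:

- linear constraints $\lambda_i(t)\ge0$;
- *single* constraints $\sigma_j\,a_j(\varphi_j(t))>0$, with $\sigma_j=\pm1$ and distinct indices $j$;
- at most one *crossing* constraint $a_*(\varphi(t))<0<a_*(\psi(t))$, where $a_*$ is a component of $\mathbf a$ that occurs in no single constraint.

All maps $\lambda_i,\varphi_j,\varphi,\psi$ are affine with integer coefficients. Let $Z_\Phi$ be the open set of parameters for which $\Phi$ has an integer solution.

**Proposition 1.** *One can compute finitely many systems such that the union $Z$ of their sets $Z_\Phi$ consists of invalid parameters, and every invalid parameter lies in $\overline Z$. Hence $R^\circ$ is the complement of $\overline Z$.*

*Proof.* Expand (1) into disjunctions of conjunctions. To satisfy $\mathit{Inv}(x)$, choose one disjunct $i_0$. To falsify $\mathit{Inv}(x')$, choose for each $i$ either $\neg\Gamma_i(x')$ or one inequality $a_j(x')>0$ with $j\in J_i$. Since the $J_i$ are disjoint, only the polynomial chosen from $J_{i_0}$ can occur twice, and it occurs with opposite signs. In the other two formulas of (1), each polynomial occurs at most once.

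Every Presburger formula is effectively a finite union of projections of sets defined by integer linear inequalities. Include all auxiliary variables in $t$.

Finally, replace each polynomial constraint "$\le0$" by "$<0$". A solution of the original constraints solves the strict ones once any sufficiently small positive constant is subtracted from every polynomial. ∎

We will often restrict a system to a hyperplane $k\cdot t=c$, where $k\in\mathbb Z^r$ is primitive and $c\in\mathbb Z$. A unimodular change of variables makes $k\cdot t$ the last coordinate. Substituting $c$ gives a system in $r-1$ variables, which we call a *restriction*. Its integer solutions correspond to those of $\Phi$ on the hyperplane.

### 4.2 A Hierarchy of Real Relaxations

For an integer $B\ge1$, put
$$\Omega_B^r=\{t\in\mathbb R^r:\ k\cdot t\in\mathbb Z\ \text{ or }\ |k\cdot t|\ge B,\ \text{ for all }k\in\mathbb Z^r\text{ with }|k|\le B\}.$$
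This set is a finite union of rational polyhedra. It contains $\mathbb Z^r$ and decreases with $B$.

Let $Z_B$ be the set of parameters for which some system of Proposition 1 has a solution in $\Omega_B^r$. Define $R^{(B)}$ as the complement of $\overline{Z_B}$.

**Theorem 1 (Soundness).** *The sets $R^{(B)}$ are open, semialgebraic and computable, and $R^{(1)}\subseteq R^{(2)}\subseteq\dots\subseteq R^\circ$.*

*Proof.* We have $Z\subseteq Z_{B+1}\subseteq Z_B$, and $Z_B$ has an explicit first-order definition over the reals. ∎

### 4.3 Thickening Real Counterexamples

For an admissible space, let $v(x)$ be the vector of values of its basis, so that $a(x)=\langle a,v(x)\rangle$. It never vanishes, because the space contains the constants. Put $u(x)=v(x)/|v(x)|$.

Fix a system $\Phi$. Each single constraint reads $\langle a_j,w_j(t)\rangle>0$, where $w_j(t)$ is $\sigma_j$ times the corresponding unit vector at $\varphi_j(t)$. For the crossing constraint, let $P,P'$ be the linear parts of $\varphi,\psi$, and define
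$$d(t)=u(\psi(t))-u(\varphi(t)),\qquad \ell_t=Du(\varphi(t))\,(P'-P).$$
If $\Phi$ has no crossing, all statements about $a_*$, $d$ and $\ell$ are to be omitted.

The vector $d(t)$ can be arbitrarily small, so we need estimates with *relative* errors.

**Lemma 1.** *The following hold uniformly in $t\in\mathbb R^r$ and $|\xi|\le1$.*

1. *Replacing $t$ by $t+\xi$ changes $w_j(t)$, $u(\varphi(t))$ and $u(\psi(t))$ by $O(|\xi|)$.*
2. $d(t+\xi)=d(t)+\ell_t\xi+O\big(|\xi|\,(|d(t)|+|\ell_t\xi|)\big)$.
3. $\|\ell_{t+\xi}\|=O(\|\ell_t\|)$.

*Proof.* Closure under derivatives gives $Dv(x)h=N_hv(x)$, where the matrix $N_h$ is linear in $h$ and independent of $x$. Hence
$$Du(x)h=F_h(u(x)),\qquad F_h(w)=N_hw-\langle w,N_hw\rangle w.\tag{2}$$
On the unit sphere, $F_h$ has norm and Lipschitz constant $O(|h|)$. This proves (1).

The curves $s\mapsto u(x+sh)$ and $s\mapsto u(y+sh)$ solve the same equation $\dot w=F_h(w)$. For bounded $h$, Grönwall's inequality gives
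$$u(y+h)-u(x+h)=u(y)-u(x)+O\big(|h|\,|u(y)-u(x)|\big).\tag{3}$$
Similarly, $g(s)=u(x+sh)-u(x)$ satisfies $g(0)=0$ and $\dot g=Du(x)h+O(|h||g|)$. Therefore
$$u(x+h)-u(x)=Du(x)h+O\big(|h|\,|Du(x)h|\big).\tag{4}$$

Put $x=\varphi(t)$, $x'=\psi(t)$ and $\Delta=u(x')-u(x+(P-P')\xi)$. Equation (4) gives
$$\Delta=d(t)+\ell_t\xi+O(|\xi||\ell_t\xi|).$$
Shifting both arguments in $\Delta$ by $P'\xi$ produces $d(t+\xi)$. Equation (3) then gives $d(t+\xi)=\Delta+O(|\xi||\Delta|)$, which proves part 2.

For part 3, put $y=x+sk$ in (3), divide by $s$, and let $s\to0$. This gives $|Du(x+h)k|=O(|Du(x)k|)$ for all $k$. ∎

The parameters satisfying a crossing constraint form a wedge. The next bound does not depend on how thin that wedge is.

**Lemma 2.** *Let $p\ne p'$ be unit vectors, let $e=(p'-p)/|p'-p|$, and let $\varepsilon\ge0$. If the inner products of $a$ with $-p$, $e$ and $p'$ are all at least $-\varepsilon$, then $a$ has distance at most $2\varepsilon$ from*
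$$W=\{b:\langle b,p\rangle<0<\langle b,p'\rangle\}.$$

*Proof.* We have $\langle e,-p\rangle=\langle e,p'\rangle=|p'-p|/2>0$. So $W$ is nonempty, and its dual cone is generated by $-p$ and $p'$. The distance from $a$ to $W$ is the maximum of $-\langle a,w\rangle$ over vectors $w$ in the dual cone with $|w|\le1$.

Such a $w$ is a nonnegative combination of $-p$ and $e$, or of $e$ and $p'$. Each pair has a positive inner product, so both coefficients are at most $1$. ∎

**Lemma 3 (Thickening).** *Let $C$ be a bounded set of parameters and let $\eta>0$. There is $\rho>0$ with the following property. Suppose $t$ is a real solution of $\Phi$ for $\mathbf a\in C$, and $\lambda_i(t)\ge|\nabla\lambda_i|$ for all $i$. Then the unit ball about $t$ contains a closed ball of radius $\rho$, every point of which solves $\Phi$ for some parameter within $\eta$ of $\mathbf a$. The centre $t'$ of this ball satisfies $\rho\|\ell_{t'}\|\le|d(t')|$.*

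*Proof.* The linear constraints hold throughout the unit ball about $t$. Let $\delta>0$ be small, and put $\rho=\delta^3$ and $L=\|\ell_t\|$. The implied constants below depend only on $\Phi$ and $C$. We choose a centre $t'$ and a nonzero vector $q$ with $\langle a_*,q\rangle\ge0$. If there is no crossing, simply take $t'=t$.

*Case 1: $|d(t)|\ge\delta^2L$.* Take $t'=t$ and $q=d(t)$. The crossing constraint gives $\langle a_*,q\rangle>0$. For $|\xi|\le\rho$ we have $|\ell_t\xi|\le\delta|q|$.

*Case 2: $|d(t)|<\delta^2L$.* Choose $\xi_0$ with $|\xi_0|=\delta$ and $|\ell_t\xi_0|=\delta L$. Changing its sign if necessary, assume $\langle a_*,\ell_t\xi_0\rangle\ge0$. Take $t'=t+\xi_0$ and $q=\ell_t\xi_0$. For $|\xi-\xi_0|\le\rho$, both $|d(t)|$ and $|\ell_t\xi-q|$ are at most $\delta|q|$.

In both cases, part 2 of Lemma 1 gives
$$d(z)=q+O(\delta|q|)\qquad\text{whenever }|z-t'|\le\rho.$$
For small $\delta$, it follows that $d(z)\ne0$ and $\langle a_*,d(z)/|d(z)|\rangle\ge-O(\delta)$.

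By part 1 of Lemma 1, the inner products of $a_*$ with $-u(\varphi(z))$ and $u(\psi(z))$ are also at least $-O(\delta)$. Lemma 2 lets us satisfy the crossing constraint at $z$ by moving $a_*$ a distance $O(\delta)$. Each single constraint is satisfied by adding a multiple $O(\delta)\,w_j(z)$ to $a_j$. These changes affect different components of $\mathbf a$, and their total size is below $\eta$ for small $\delta$.

The last assertion is immediate in Case 1. In Case 2 it follows for small $\delta$ from $|d(t')|\ge\delta L/2$ and $\|\ell_{t'}\|=O(L)$. ∎

### 4.4 Flatness

For $r\ge1$, call a subset of $\mathbb R^r$ *flat* if it is covered by finitely many strips $\{t:|k\cdot t|\le M\}$ with $k\in\mathbb Z^r\setminus\{0\}$. The normals $k$ can always be taken primitive.

**Lemma 4.** *A semialgebraic set $Y\subseteq\mathbb R^r$ at positive distance from $\mathbb Z^r$ is flat.*

*Proof.* Assume $Y\ne\emptyset$. There is a continuous $\mathbb Z^r$-periodic function of mean zero that equals $2$ outside a small neighbourhood of $\mathbb Z^r$, and hence on $Y$. Fejér approximation gives a real trigonometric polynomial
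$$g(t)=\sum_{k\in K}c_ke^{2\pi i\,k\cdot t},\qquad K\subseteq\mathbb Z^r\setminus\{0\}\text{ finite},$$
with $g\ge1$ on $Y$. We claim that $\min_{k\in K}|k\cdot t|$ is bounded on $Y$.

Otherwise, semialgebraic choice gives a curve $\gamma:[1,\infty)\to Y$ with $|k\cdot\gamma(s)|\ge s$ for all $k\in K$. Beyond some $s_0$, each $f=k\cdot\gamma$ is smooth and $f'$ is monotone. Since $|f(s)|\ge s$, we may also assume $|f'|\ge1/2$ there. Integration by parts, as in van der Corput's first derivative test, shows that $\int_{s_0}^Se^{2\pi if(s)}\,ds$ is bounded in $S$. Thus $\int_{s_0}^Sg(\gamma(s))\,ds$ is bounded, although it is at least $S-s_0$. ∎

**Proposition 2.** *Let $\Phi$ be a system in $r\ge1$ variables, and let $C$ be a closed ball of parameters disjoint from $\overline{Z_\Phi}$. Then the set $X$ of real solutions of $\Phi$ for parameters in $C$ is flat.*

*Proof.* Choose $\eta>0$ so that the closed $\eta$-neighbourhood of $C$ misses $Z_\Phi$. The set $X'$ of real solutions for this neighbourhood is semialgebraic and has no integer point.

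Take $\rho$ from Lemma 3, and let $Y$ be the set of centres of closed $\rho$-balls contained in $X'$. This set is semialgebraic and has distance at least $\rho$ from $\mathbb Z^r$. By Lemma 4 it is flat.

By Lemma 3, every point of $X$ lies within distance $1$ of $Y$, or satisfies $0\le\lambda_i(t)<|\nabla\lambda_i|$ for some $i$. Both kinds of points form flat sets. ∎

### 4.5 Convergence and Completeness

**Theorem 2 (Convergence).** *For programs and templates as in Section 3,*
$$\bigcup_{B\ge1}R^{(B)}=R^\circ .$$
*In particular, every compact subset of $R^\circ$ lies in a single cluster $R^{(B)}$.*

*Proof.* We prove the following by induction on $r$. If a closed ball $C$ misses $\overline{Z_\Phi}$, then for large $B$ the system $\Phi$ has no solution in $\Omega_B^r$ for any parameter in $C$.

For $r=0$, real and integer solutions coincide. For $r\ge1$, Proposition 2 covers the real solutions by finitely many strips $|k\cdot t|\le M$ with primitive normals. When $B$ exceeds $M$ and all these $|k|$, every solution in $\Omega_B^r$ lies on one of the finitely many hyperplanes $k\cdot t=c$ with $c\in\mathbb Z$ and $|c|\le M$.

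Each corresponding restriction $\Phi'$ has $Z_{\Phi'}\subseteq Z_\Phi$. By induction, it has no solution in some $\Omega_{B'}^{r-1}$ for parameters in $C$. The finitely many forms defining $\Omega_{B'}^{r-1}$ are integer linear forms in $t$. Hence, for large $B$, the points of $\Omega_B^r$ on the hyperplane correspond to points of $\Omega_{B'}^{r-1}$. This completes the induction.

Now take a closed ball contained in $R^\circ$ and centred at a given point. Applying the claim to each system of Proposition 1 shows that the ball misses $Z_B$ for large $B$. Its centre therefore lies in $R^{(B)}$. The assertion about compact sets follows because the clusters are open and increasing. ∎

**Theorem 3 (Weak Completeness).** *Suppose that, for a given program with rational coefficients, some choice of template coefficients gives a robustly valid parameter. Then the hierarchy finds an invariant with rational coefficients.*

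*Proof.* Fix the program's own polynomials, if any, and consider the corresponding slice of $R^{(B)}$. By Theorem 2 it is nonempty for some $B$, which quantifier elimination detects. The slice is open, so enumeration finds a rational point in it. ∎

**Remark 1.** The real reasoning can be done by SDP. Let $C\subseteq R^\circ$ be a closed rational ball. For large $B$, the conditions "$\mathbf a\in C$, $t\in\Omega_B^r$, $\Phi$" split into finitely many empty basic semialgebraic sets. Each has a Krivine–Stengle certificate of emptiness [18], and the search for a certificate of bounded degree is an SDP [19]. Conversely, such certificates show that the interior of $C$ is a cluster.

## 5 Deciding Robust Validity

Theorem 2 recognizes the robustly valid parameters. To recognize the others, we need to decide flatness. We use two facts from model theory.

A *tame pair* is a real closed field $\mathbb F$ with a distinguished proper real closed subfield $\mathbb F_0$, such that every finite element of $\mathbb F$ is infinitely close to an element of $\mathbb F_0$. Here "finite" and "infinitely close" are meant relative to $\mathbb F_0$.

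- **(T1)** All tame pairs satisfy the same first-order sentences [20]. Their theory is recursively axiomatized, and hence decidable.
- **(T2)** Every subset of $\mathbb F_0^N$ definable in a tame pair is semialgebraic [21, Proposition 8.1].

For a definition without parameters, the semialgebraic description in (T2) can be computed. Indeed, take $\mathbb F_0$ to be the field of real algebraic numbers. Its elements are definable, so there is an equivalent formula of ordered fields without parameters. By (T1), this equivalence holds in every tame pair and can be found by enumeration.

**Lemma 5.** *Let $\Phi$ be a system in $r\ge1$ variables and $\mathbf a^0$ a rational parameter. Let $X_\varepsilon$ be the set of real solutions for parameters within $\varepsilon$ of $\mathbf a^0$. It is decidable whether $X_\varepsilon$ is flat for some $\varepsilon>0$.*

*Proof.* Let $\mathbb F$ be a proper real closed extension of $\mathbb R$. Then $(\mathbb F,\mathbb R)$ is a tame pair. For $t\in\mathbb F^r$, define the real subspace
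$$E(t)=\{k\in\mathbb R^r:k\cdot t\text{ is finite}\}.$$
Let $\mathcal E$ be the family of all $E(t)$ for which $t$ solves $\Phi$ with a parameter infinitely close to $\mathbf a^0$. Represent subspaces by their orthogonal projection matrices. Then $\mathcal E$ is definable in the pair without parameters, so we can compute it as a semialgebraic set.

Fix a finite set $K\subseteq\mathbb Z^r\setminus\{0\}$. We claim that some $X_\varepsilon$ is covered by finitely many strips with normals in $K$ if and only if every $E\in\mathcal E$ meets $K$. A cover is expressed by a first-order sentence and transfers from $\mathbb R$ to $\mathbb F$, which proves one direction. If there is no cover, then for every $\varepsilon>0$ some $t\in X_\varepsilon$ has $|k\cdot t|>1/\varepsilon$ for all $k\in K$. Transfer this sentence and take $\varepsilon$ infinitesimal. We obtain a member of $\mathcal E$ that misses $K$.

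Use a cylindrical decomposition to partition $\mathcal E$ into finitely many connected analytic semialgebraic manifolds $\mathcal E_i$. The condition $k\in E$ is an algebraic equation in the projection matrix. If finitely many such conditions cover $\mathcal E_i$, then one holds on a nonempty open subset of $\mathcal E_i$, and hence on all of it. So a suitable $K$ exists exactly when each subspace $\bigcap_{E\in\mathcal E_i}E$ contains a nonzero rational vector.

Quantifier elimination gives linear equations for these subspaces with real algebraic coefficients. Expanding the coefficients in a basis of a number field reduces the question to linear algebra over $\mathbb Q$. ∎

**Theorem 4 (Decidability).** *Given a program and a template as in Section 3 and a rational parameter $\mathbf a^0$, it is decidable whether $\mathbf a^0$ is robustly valid.*

*Proof.* By Proposition 1, it suffices to decide whether $\mathbf a^0\in\overline{Z_\Phi}$ for a system $\Phi$. We use recursion on $r$. For $r=0$, the set $Z_\Phi$ is explicitly semialgebraic.

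For $r\ge1$, apply Lemma 5. If no $X_\varepsilon$ is flat, then $\mathbf a^0\in\overline{Z_\Phi}$ by Proposition 2.

Otherwise, enumerate rational $\varepsilon>0$ and finite families of strips until quantifier elimination confirms a cover of $X_\varepsilon$. The integer points of these strips lie on finitely many hyperplanes. Near $\mathbf a^0$, the set $Z_\Phi$ therefore equals the union of the sets $Z_{\Phi'}$ for finitely many restrictions $\Phi'$. We test $\mathbf a^0\in\overline{Z_{\Phi'}}$ recursively for each of them. ∎

## 6 Dense Templates

For dense spaces, passing to the interior loses almost nothing. This gives an integer counterpart of the convergence theorem of [6].

**Theorem 5 (Convergence in Measure).** *If every component of the parameter ranges over a dense space, then $\mu(\overline Z\setminus Z)=0$. Consequently, for every bounded box $C$ of parameters,*
$$\lim_{B\to\infty}\mu\big((R\setminus R^{(B)})\cap C\big)=0 .$$

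*Proof.* Since $R\setminus R^\circ\subseteq\overline Z\setminus Z$, the second statement follows from the first and Theorem 2. We prove $\mu(\overline{Z_\Phi}\setminus Z_\Phi)=0$ by induction on $r$. For $r=0$ the set $Z_\Phi$ is semialgebraic.

**Step 1: Reduction to distant solutions.** Let $K$ consist of the coordinate forms and the nonzero linear parts of all components of the affine maps in $\Phi$. Put $m(t)=\min_{k\in K}|k\cdot t|$. Let $A$ be the set of limits of sequences $\mathbf a^\nu$ that have real solutions $t^\nu$ with $m(t^\nu)\to\infty$.

Near a parameter outside $A$, all integer solutions lie on finitely many hyperplanes, so the induction hypothesis applies. By Lebesgue's density theorem, it now suffices to show that $Z_\Phi$ has positive upper density at almost every point of $A$.

**Step 2: Margins.** Put $\omega(t)=|d(t)|+\|\ell_t\|$. For $\kappa,M>0$, let $G_{\kappa,M}$ be the set of parameters with a real solution $t$ such that
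$$m(t)\ge M,\qquad \langle a_j,w_j(t)\rangle\ge\kappa\ \text{ for all single constraints},\qquad \langle a_*,d(t)\rangle\ge\kappa\,\omega(t).\tag{5}$$
The set $A'=\bigcup_\kappa\bigcap_M\overline{G_{\kappa,M}}$ is first-order definable, and hence semialgebraic.

We claim that $A\subseteq\overline{A'}$. Given a sequence as in Step 1 and $\eta>0$, apply Lemma 3 for large $\nu$. We obtain centres $t'$ that solve $\Phi$ for parameters within $\eta$ of $\mathbf a^\nu$, with $\omega(t')\le(1+1/\rho)|d(t')|$. Add $\eta w_j(t')$ to each single component and $\eta\,d(t')/|d(t')|$ to the crossing component. This preserves $\Phi$ and gives (5), with $\kappa$ independent of $\nu$ and $M\to\infty$. A limit point of the new parameters lies in $A'$, within $O(\eta)$ of the original limit. This proves the claim.

The sets $\overline{A'}\setminus A'$ and $\overline{G_{\kappa,M}}\setminus G_{\kappa,M}$ are null, and only countably many $\kappa,M$ are needed. So almost every $\mathbf a\in A$ itself has solutions $t^\nu$ satisfying (5) with fixed $\kappa$ and $m(t^\nu)\to\infty$. Discarding another null set, we assume that the top-degree form of $a_*$ vanishes at no nonzero rational vector. Fix such a parameter and sequence. We pass to subsequences freely and drop the index $\nu$.

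**Step 3: Estimates at infinity.** For a dense space, $u(x)=U(1,x)$, where $U$ is the normalized vector of homogenized basis polynomials. The map $U$ is smooth away from $0$ and positively homogeneous of degree zero. Since the Veronese map is an immersion, $\ker DU(y)=\mathbb Ry$. Hence, as $|x|\to\infty$,
$$Du(x)=O(|x|^{-1}),\qquad D^2u(x)=O(|x|^{-2}).\tag{6}$$
Moreover, if $x/|x|\to\theta$ and $h$ is a fixed vector outside $\mathbb R\theta$, then for some $c>0$, eventually
$$|Du(x)h|\ge c/|x|.\tag{7}$$

Along our sequence, each argument of a polynomial is constant or tends to infinity. Rounding $t$ to a corner $z$ of its lattice cube therefore changes all the unit vectors by $o(1)$. Eventually it also preserves the linear constraints.

**Step 4: Wide wedges.** Suppose there is no crossing, or $|d(t)|$ stays away from zero. Take limits of the unit vectors. The strict inequalities for these limits define a nonempty open convex cone whose closure contains $\mathbf a$. Every parameter in this cone satisfies $\Phi$ at the rounded points for large $\nu$. Hence $Z_\Phi$ has positive upper density at $\mathbf a$.

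**Step 5: Thin wedges.** Suppose $d(t)\to0$, and put $x=\varphi(t)$ and $x'=\psi(t)$. They are not both constant, because $d(t)\ne0$. Nor is exactly one constant, because the inner product of $u(x)$ with the polynomial $1$ is $1/|v(x)|$, which tends to zero at infinity. So both tend to infinity, and $\omega=\omega(t)\to0$.

By the crossing constraint, $\langle a_*,u(x)\rangle$ and $\langle a_*,u(x')\rangle$ are $O(\omega)$. The limiting directions of $x$ and $x'$ are thus zeros of the top-degree form of $a_*$. Consequently, (7) applies to both sequences for each nonzero rational $h$. We claim that
$$|x|^{-1}+|x'|^{-1}=O(\omega).\tag{8}$$
If $P\ne P'$, let $h$ be a nonzero column of $P'-P$. Then $|Du(x)h|\le\omega$, and (2) gives $|Du(x')h|\le|Du(x)h|+O(|d(t)|)$. If $P=P'$, then $h=x'-x$ is a fixed nonzero integer vector, and $d(t)=Du(x)h+O(|x|^{-2})$. In both cases, (7) proves (8).

By (6) and (8), the second derivatives of $d$ on the lattice cube are $O(\omega^2)$. Since $t$ is a convex combination of the corners, some corner $z$ satisfies
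$$\langle a_*,d(z)\rangle\ge\kappa\omega-O(\omega^2)\ge\kappa\omega/2 .$$
Put $p=u(\varphi(z))$ and $p'=u(\psi(z))$. By (6) and (8), their inner products with $a_*$ are still $O(\omega)$.

Let $b$ be the orthogonal projection of $a_*$ onto $(p+p')^\perp$. Then $|b-a_*|=O(\omega)$. Since $d(z)=p'-p$ is orthogonal to $p+p'$,
$$\langle b,p'\rangle=-\langle b,p\rangle\ge\kappa\omega/4 .$$
The single constraints hold at $z$ with margin $\kappa-o(1)$. Thus $Z_\Phi$ contains an open ball of radius $\kappa\omega/4$ at distance $O(\omega)$ from $\mathbf a$. As $\omega\to0$, this gives positive upper density. ∎

Both $R^\circ$ and $Z$ are effective unions of open semialgebraic sets. For dense spaces, validity can therefore be decided from finite approximations of the parameter, outside a null set.

## 7 Limits of the Approach

In all constructions of this section, $\mathit{Pre}$ and $\mathit{Err}$ are false, so only the induction step matters.

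**Proposition 3.** *The following problems are undecidable for rational parameters:*

1. *validity, for linear programs and one dense polynomial;*
2. *robust validity for linear programs, if the spaces need not be closed under derivatives;*
3. *robust validity, if nonlinear updates are exact, even for one affine inequality;*
4. *robust validity for linear programs and admissible spaces, if the sets $J_i$ may overlap.*

*Proof.* We reduce from the solvability of a Diophantine equation $Q(x)=0$ [8].

(1) Let the only transition change $z$ from $0$ to $1$, and keep $x$ and $y$ fixed. The inequality $y+z(1-2Q(x)^2)\le0$ is inductive exactly when $Q$ has no integer zero.

(2) Consider the same polynomial in the span of $1$, $y$ and $z(1-2Q^2)$. If $Q$ has a zero, it is invalid. Otherwise every nearby polynomial in this span decreases along the transition, so it is robustly valid.

(3) Use the update $y:=y+1-2Q(x)^2$ and the polynomial $y$ in the span of $1$ and $y$. The same dichotomy holds.

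(4) Use the template
$$\Big(z=0\wedge\bigwedge_ja_j\le0\Big)\vee\bigvee_j\,(z=1\wedge a_j\le0),$$
and a transition from $z=0$ to $z=1$. In a counterexample, every $a_j$ must pass from a nonpositive to a positive value.

Consider the two polynomials $y\pm x_1x_2+4x_1$, each in its own variables and ranging over the span of $1,y,x_1,x_2,x_1x_2$. Let the transition send each pair $(x_1,x_2)$ from $(w,p)$ to $(w+k,p-1)$, where $k\ge1$. Each $y$ is arbitrary and unchanged. The two polynomials increase by
$$\pm(pk-w-k)+4k .$$
If $w=pk$, both can change sign as required. Conversely, if both do so for coefficients within $1/100$ of the given ones, then $|w-pk|\le6k$. Write $w\approx p\cdot k$ for this gadget.

For positive integers $\alpha,\beta,\gamma$, impose
$$\gamma\approx\alpha\cdot\beta,\quad X\approx N\cdot\alpha,\quad W\approx X\cdot\beta,\quad W\approx N\cdot\gamma,\quad N>12\gamma+42\beta .$$
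At the given parameter, these conditions are satisfiable if $\gamma=\alpha\beta$. At every nearby parameter, they imply
$$N|\alpha\beta-\gamma|\le6\alpha\beta+6\beta+6\gamma\le12\gamma+42\beta<N,$$
and hence $\gamma=\alpha\beta$.

A Diophantine equation reduces to linear equations and products of positive integers. The resulting parameter is invalid if the equation is solvable, and robustly valid otherwise. ∎

**Example 1.** Theorem 5 does not extend to all admissible spaces. Let the only transition change $z$ from $0$ to $1$. Take the template $H(x_1,x_2)+\beta z\le0$, where $H$ is a general polynomial of degree at most three. For $\beta>0$, a parameter is invalid exactly when $-\beta<H(x)\le0$ for some $x\in\mathbb Z^2$.

Within a fixed box of coefficients, each $x$ excludes a set of $H$ of measure $O(\beta(1+|x|)^{-3})$. The sum over $\mathbb Z^2$ is $O(\beta)$, so the valid parameters with $\beta>0$ have positive measure.

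None of them is robustly valid. The cubic part of $H$ vanishes in some real direction. Along integer points going to infinity in that direction, $H(x)=o(|x|^3)$. An arbitrarily small change of $H$ then makes it vanish at one of these points.

## 8 Conclusions and Future Work

We have shown that robust validity over the integers is decidable for derivative-closed templates with independent coefficients, provided that nonlinear program constraints are perturbed too. Every robustly valid parameter has a proof by finitely many linear case splits and real arithmetic. For dense spaces, such proofs cover almost all valid parameters.

The results are theoretical, and we give neither a complexity bound nor an implementation. Our synthesis procedure need not terminate when the valid set has empty interior. Invariants that depend on an exact nonlinear equality need not be robustly valid, and then no guarantee applies.

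It would be useful to bound the splitting level $B$ in terms of the input size and the distance to the invalid parameters. Another question is whether decidability extends to templates spanned by arbitrary sets of monomials.

## References

[1] R. W. Floyd. Assigning meanings to programs. *Proc. Symposia in Applied Mathematics* 19, 1967.

[2] C. A. R. Hoare. An axiomatic basis for computer programming. *Commun. ACM* 12, 1969.

[3] M. Colón, S. Sankaranarayanan, H. Sipma. Linear invariant generation using non-linear constraint solving. *CAV*, 2003.

[4] D. Kapur. A quantifier-elimination based heuristic for automatically generating inductive assertions for programs. *J. Syst. Sci. Complex.* 19, 2006.

[5] K. Chatterjee, H. Fu, A. K. Goharshady, E. K. Goharshady. Polynomial invariant generation for non-deterministic recursive programs. *PLDI*, 2020.

[6] Q. Wang, B. Xue, N. Zhan, L. Zhi, Z.-H. Yang. Synthesizing invariant clusters for polynomial programs by semidefinite programming. arXiv:1903.04668.

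[7] J. B. Lasserre. Tractable approximations of sets defined with quantifiers. *Math. Program.* 151, 2015.

[8] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[9] G. Kremer, F. Corzilius, E. Ábrahám. A generalised branch-and-bound approach and its application in SAT modulo nonlinear integer arithmetic. *CASC*, 2016.

[10] D. Jovanović. Solving nonlinear integer arithmetic with MCSAT. *VMCAI*, 2017.

[11] Z. Kincaid, N. Koh, S. Zhu. When less is more: consequence-finding in a weak theory of arithmetic. *POPL*, 2023.

[12] S. Gao, J. Avigad, E. M. Clarke. Delta-decidability over the reals. *LICS*, 2012.

[13] H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.

[14] L. Khachiyan, L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete Comput. Geom.* 23, 2000.

[15] Y. Peterzil, S. Starchenko. Algebraic and o-minimal flows on complex and real tori. *Adv. Math.* 333, 2018.

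[16] L. Hörmander. *The Analysis of Linear Partial Differential Operators II*, Chapter X. Springer, 1983.

[17] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

[18] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[19] P. A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Math. Program.* 96, 2003.

[20] L. van den Dries, A. H. Lewenberg. T-convexity and tame extensions. *J. Symbolic Logic* 60, 1995.

[21] L. van den Dries. Limit sets in o-minimal structures. In *O-minimal Structures*, Proc. RAAG Summer School Lisbon 2003. Cuvillier, 2005.
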